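# On the Facets of the Two-Connected Spanning Subgraph Polytope That Miss Every Planar Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Simone and Jünger left open whether every facet-defining inequality of the two-connected spanning subgraph polytope of $K_n$ also defines a facet of the two-connected planar spanning subgraph polytope. We show that this fails for all large $n$, and we determine by how much. There is a facet-defining inequality $a^Tx\ge b$, with $b>0$, under which every two-connected planar spanning subgraph has weight $\Omega(b\log n)$. The same holds with any fixed excluded minor in place of planarity. Conversely, under every facet-defining inequality with $b>0$, some Hamiltonian cycle has weight $O(b\log n)$.

**Keywords:** Two-connected graphs, planar graphs, Hamiltonian cycles, graph minors, polyhedra, facets.

## 1 Introduction

For graph theory we follow [2], and for polyhedra [14]. Graphs are simple unless they are called multigraphs, and logarithms have base two. A graph is *two-connected* if it has at least three vertices and stays connected when any one vertex is deleted. The *girth* is the length of a shortest cycle. To *suppress* a vertex of degree two is to replace it and its two edges by a single edge. If $a$ is a vector indexed by edges and $H$ is a graph or an edge set, then $a(H)$ is the sum of $a$ over the edges of $H$, called the *weight* of $H$.

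For $n\ge4$, let $Q_2(K_n)$ be the convex hull of the incidence vectors of the two-connected spanning subgraphs of $K_n$. Let $P(K_n)$ be the convex hull of those that are also planar. The first polytope comes from survivable network design [15]. The second was introduced by Mutzel [10] for automatic graph drawing, as the basis of a branch and cut algorithm. She showed that the facets of the planar subgraph polytope carry over to $P(K_n)$, and that some facets of $Q_2(K_n)$ do as well. De Simone and Jünger [1] obtained further facets of $P(K_n)$ from subdivisions of $K_5$ and $K_{3,3}$. They recorded as open the question whether *every* facet-defining inequality of $Q_2(K_n)$ is facet-defining for $P(K_n)$. To our knowledge it has not been answered since.

The polytope $Q_2(K_n)$ is full-dimensional. Call a facet-defining inequality $a^Tx\ge b$ *nontrivial* if it is not a positive multiple of $x_e\ge0$ or of $-x_e\ge-1$. Call a two-connected spanning subgraph $H$ *tight* if $a(H)=b$. For a nontrivial inequality, every edge lies in some tight graph and is missing from another. Since adding an edge preserves two-connectivity, it follows that $a\ge0$, and hence $b>0$. In the spirit of Goemans [7], we measure how far such inequalities can be from a class $\mathcal G$ of graphs by
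$$\gamma_{\mathcal G}(n)=\max_{(a,b)}\ \min_Y\ \frac{a(Y)}{b}.$$
Here $(a,b)$ ranges over the nontrivial facet-defining inequalities of $Q_2(K_n)$, and $Y$ over the two-connected spanning subgraphs of $K_n$ in $\mathcal G$. A positive answer to the question of [1] would give $\gamma_{\mathcal G}(n)=1$ for the planar graphs.

Earlier results suggest that this ratio should at least be bounded. Monma, Munson and Pulleyblank [9] proved that, under the triangle inequality, some Hamiltonian cycle weighs at most $4/3$ times the lightest two-connected spanning subgraph. The closest counterexample that we know is due to Oswald, Reinelt and Theis [11]. They found facets of the graphical traveling salesman polyhedron, in tight triangular form, that do not induce facets of the traveling salesman polytope. Those facets still contain Hamiltonian cycles.

We shall prove that
$$\gamma_{\mathcal G}(n)=\Theta(\log n)$$
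for every class $\mathcal G$ that contains all cycles and excludes some fixed graph as a minor. Thus, for large $n$, a facet of $Q_2(K_n)$ can be disjoint from $P(K_n)$. Its right-hand side can be multiplied by $\Omega(\log n)$ without losing validity for $P(K_n)$, and no facet allows a factor of larger order. Section 2 gives the lower bound. The facet is obtained there by an averaging argument, so we do not have a formula for its coefficients. Section 3 gives the upper bound.

Both sections use the following observation.

**(O)** *If $H$ is a two-connected spanning subgraph of $K_n$ with an edge $uv$, and $D$ is a two-connected subgraph of $K_n$ containing $u$ and $v$, then $(H-uv)\cup D$ is two-connected.*

Indeed, after the deletion of a vertex other than $u$ and $v$, a path in $D$ can take the place of $uv$.

## 2 Facets arising from subdivisions of cubic graphs

We shall take many copies of a subdivided cubic graph of large girth. A small control graph, shared by all copies, will be able to break any one of them into a chain of $k+1$ blocks. These chains force every departure from the subdivision to be expensive in some facet. Throughout, $k$ is a large integer, and asymptotic notation refers to $k\to\infty$.

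**The subdivision.** Let $B$ be a two-connected cubic graph of girth at least $2k$ with $m=2^{O(k)}$ vertices. To obtain it, take a connected cubic graph of girth at least $2k+1$ with $2^{O(k)}$ vertices [4]. If that graph has a cut vertex, pass to an end-block and suppress its only vertex of degree two. The girth condition implies $m\ge2^k$.

Let $X$ arise from $B$ by subdividing every edge $2k+2$ times. Each subdivided edge consists of a middle edge, called its *link*, and two paths of length $k+1$, called *legs*. The ends of the links are *tips*. The vertices of the three legs at a vertex $u$ of $B$ form the *spider* of $u$.

Let $\alpha=(v,w)$ be an ordered pair of adjacent vertices of $B$. For $u\in V(B)$, put
$$\ell_\alpha(u)=\min\{k,\ \operatorname{dist}_{B-vw}(v,u)\}.$$
Since $B$ has no cycle shorter than $2k$,
$$\ell_\alpha(u)=k\quad\text{whenever some shortest path from $v$ to $u$ in $B$ begins with $vw$.}\tag{1}$$

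The *special leg* of $\alpha$ is the leg $p_0p_1\cdots p_{k+1}$ of $w$ that points towards $v$. Here $p_0$ is the tip and $p_{k+1}=w$. The vertices $p_1,\dots,p_k$ are the *pivots*. Give $p_0$ the *level* $0$, and give the pivot $p_j$ the level $j-\frac12$. Every other vertex in the spider of a vertex $u$ gets the level $\ell_\alpha(u)$.

A link is *cut* if its ends have different levels. These levels are then $j-1$ and $j$ for some $j$, the *rank* of the link. The link at $p_0$ is not cut.

Let $X_\alpha$ arise from $X$ by deleting the cut links and the edges of the special leg. Its components other than the pivots are called *pieces*. A piece has at least two vertices, all of the same level. Call $p_0$, $p_{k+1}$ and the ends of the cut links *exposed*. An edge of $X$ can leave a piece only at an exposed vertex, and $X$ is two-connected. Hence, for every piece $C$ and vertex $z$ of $C$,
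$$\text{every component of $C-z$ contains an exposed vertex.}\tag{2}$$
In particular, $C$ has at least two exposed vertices.

For $0\le j\le k$, introduce two *hubs* $h_j,h'_j$ of level $j$. Define a set $W_\alpha$ of pairs, each consisting of a hub and a vertex of $X$, as follows.

- In each piece of level $j$, pair one exposed vertex with $h_j$ and all other exposed vertices with $h'_j$.
- Pair each pivot $p_j$ with $h_{j-1}$, $h'_{j-1}$, $h_j$ and $h'_j$.

**Copies and wires.** Choose a prime $d$ with $m\le d\le2m$. Take one copy of $X$ for each point $t$ of the affine plane $\mathbb Z_d^2$. The vertices $(z,t)$ of these copies are the *main* vertices. There are $N=md^2\ge m^3$ spiders in all. Two spiders are *adjacent* if a link joins them. This defines a cubic graph $\Gamma$ on the spiders, which consists of $d^2$ copies of $B$.

A *scenario* is a triple $\sigma=(\alpha,t,\theta)$, with $\alpha$ as above, $t\in\mathbb Z_d^2$ and $\theta\in\{0,k+1\}$. For $0\le j\le k$, let $L_j$ be the line through $t$ of slope $j+\theta$. Any two of these lines meet only in $t$. The scenario assigns levels to the main vertices:

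- copy $t$ has the levels given by $\alpha$;
- every vertex of a copy $t'\in L_j\setminus\{t\}$ has level $j$;
- every vertex of the remaining copies has level $k$.

The pivots $p_1,\dots,p_k$ of $\sigma$ are those of copy $t$.

A *wire* is a pair $(h,U)$, where $h$ is a hub and $U$ is a set of main vertices, called its *targets*. We use two kinds.

- A *long* wire is $(h,\{z\}\times L)$, where $z\in V(X)$ and $L$ is a line with slope in $\{0,\dots,2k+1\}$. It is *active* in $\sigma$ if $hz\in W_\alpha$ and $L=L_j$, where $j$ is the level of $h$.
- Fix two vertices $u_0,u_1$ of $B$. The *short* wires are $(h_j,\{(u_0,t')\})$ and $(h'_j,\{(u_1,t')\})$, for all $j$ and $t'$. These two are *active* in $\sigma$ if $t'\ne t$ and copy $t'$ has level $j$.

**The control graph.** We first describe the active sets of wires by equations in $0/1$ variables, each stating that a sum of distinct variables equals one.

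Take one input variable for each $\alpha$ and one for each pair $(t,\theta)$. Two equations say that exactly one input of each kind equals one. The activity of the wires can then be computed by a Boolean circuit with $O(k^3m^2)$ gates of fan-in two:

- each of the $O(k^2m)$ statements "$hz\in W_\alpha$" is a disjunction of at most $3m$ inputs;
- each of the $O(k^2d)$ statements "$L_j=L$" is a disjunction of at most $d$ inputs;
- each of the $O(k^3md)$ long wires needs one further gate;
- the short wires to any one copy need $O(k)$ further gates.

We may assume that all gates are NOR gates. The gate $\xi=\mathrm{NOR}(\xi',\xi'')$ is expressed, with three new variables, by
$$\xi+\eta_1+\eta_2+\eta_3=1,\qquad \xi'+\xi+\eta_1=1,\qquad \xi''+\xi+\eta_2=1.$$
So we have a system of total length $O(k^3m^2)$ that includes a variable for each wire. The restrictions of its solutions to these variables are exactly the active sets of the scenarios.

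We turn the system into a graph by means of the exclusive-or gadget from the theory of Hamiltonian cycles [6, 12]. A *switch* has twelve vertices. It consists of an *upper rail* $r_1r_2r_3r_4$, a *lower rail* $s_1s_2s_3s_4$, and a path of length two from $r_i$ to $s_i$ for each $i$. Each variable gets one switch for every equation containing it, and one more switch if it belongs to a wire. The switches are connected as follows.

- Arrange the switches of each variable in a row. Join $s_4$ of each to $s_1$ of the next. Join the first $s_1$ to $h_k$ and the last $s_4$ to $h'_k$.
- For each equation $E$, add a path $h_kq'_Eq_E$ with two new vertices. In each switch belonging to $E$, join $r_1$ to $q_E$ and $r_4$ to $h'_k$.
- In the switch of a wire $(h,U)$, join $r_1$ to $h$ and $r_4$ to every vertex of $U$.

The vertices of the switches and the vertices $q_E,q'_E$ are the *control* vertices. There are $O(k^3m^2)$ of them.

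Finally, add any number of *filler* vertices, at least two. They have level $k$, and together with $h_k,h'_k$ they form a clique. Let $G=(V,E(G))$ consist of the copies of $X$, the edges $h_jh'_j$, the edges at control vertices, and this clique. Write $n=|V|$, and let $K_n$ have vertex set $V$.

A *realization* of a scenario $\sigma$ is a family of paths in $G$ whose interiors partition the control vertices. It contains one path from $h$ to a vertex of $U$ for each active wire $(h,U)$, and all its other paths run from $h_k$ to $h'_k$. Given a realization, each control vertex gets the level of the hub at which its path starts.

**Lemma 1** *If $H$ is a connected spanning subgraph of $G$ in which all control vertices have degree two, then the edges of $H$ at control vertices form a realization of some scenario. Conversely, every scenario has a realization in which the active wires end at arbitrarily prescribed targets.*

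**Proof.** In each switch, $H$ contains the four paths of length two. So each rail is in one of two states. It is *open* if $H$ uses its middle edge and one outside edge at each of its ends. It is *closed* if $H$ uses its first and last edges. If the two rails were in the same state, $H$ would have a component that is a cycle inside the switch. Hence exactly one rail is open, and $H$ runs through all twelve vertices on a path between the ends of that rail.

The lower rails of one variable are all open or all closed, because they are joined in a row. Give the variable the value one if they are closed. Since $H$ contains $q'_Eq_E$ and $q_E$ has degree two, exactly one variable of each equation $E$ has the value one. The values thus solve the system, and the paths are as claimed.

Conversely, given a solution of the system, open the rails accordingly. The end $r_4$ of an active wire can be joined to any one of its targets. ∎

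For each scenario $\sigma=(\alpha,t,\theta)$, let $H_\sigma$ be the spanning subgraph of $G$ that consists of:

- $X_\alpha$ in copy $t$, and $X$ in every other copy;
- the edges $h_jh'_j$ and the filler clique;
- a realization of $\sigma$ in which all active long wires end in copy $t$.

All tips and all control vertices have degree two in $H_\sigma$. We say that an edge of $K_n$ *jumps* the pivot $p_j$ if $j-\frac12$ lies strictly between the levels of its ends.

**Lemma 2** *If every pivot of $\sigma$ is jumped by some edge of a set $R$, then $H_\sigma\cup R$ is two-connected.*

**Proof.** Let $D_j$ be the subgraph of $H_\sigma$ induced by the vertices with level in $[j-\frac12,j+\frac12]$. It is the union of the edge $h_jh'_j$ and parts of the following kinds:

- a piece of level $j$, with the paths from its exposed vertices to the hubs;
- a whole copy of $X$, with the paths of its two short wires;
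- a path from $h_j$ to $h'_j$, possibly through a pivot;
- for $j=k$, the filler clique.

Each part, together with $h_jh'_j$, is two-connected. For a piece this follows from (2) and from the fact that both hubs are used. Hence $D_j$ is two-connected.

So $H_\sigma$ is a chain of blocks $D_0,\dots,D_k$, in which $D_{j-1}$ and $D_j$ share $p_j$. The two components of $H_\sigma-p_j$ consist of the vertices below and above level $j-\frac12$. An edge that jumps $p_j$ joins them. ∎

The next lemma shows that the control graph cannot cheaply undo the chain by sending its wires to other copies.

**Lemma 3** *If $H$ is a two-connected spanning subgraph of $G$ in which all control vertices have degree two, then at least $k$ tips have degree at least three in $H$.*

**Proof.** Let $\sigma=(\alpha,t,\theta)$ be the scenario given by Lemma 1. Every target of an active wire from a hub of level $i$ has level $i$ or $i\pm\frac12$. Hence no edge of the realization jumps a pivot. No edge of a leg does so either. The only edges of $H$ that can jump $p_j$ are therefore the cut links of rank $j$ in copy $t$.

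Since $H-p_j$ is connected, $H$ contains such a link $(z,t)(z',t)$, where $z$ has level $j-1$ under $\alpha$. Exactly one active wire has copies of $z$ as targets, and its target set is $\{z\}\times L_{j-1}$. Likewise, exactly one has copies of $z'$ as targets, and its target set is $\{z'\}\times L_j$. Let the first wire end at $(z,t')$.

We claim that $H$ contains the link $(z,t')(z',t')$. This is clear if $t'=t$. Otherwise $t'\notin L_j$, so no wire ends at $(z',t')$. That vertex then needs both of its edges in the copy of $X$.

Next, the neighbour of $(z,t')$ on its leg is not a target of any active wire, because this leg is not a copy of the special leg. So this neighbour also needs both of its edges. Thus $(z,t')$ is incident in $H$ with a link, an edge of its leg, and the last edge of a wire.

Different values of $j$ give different vertices $z$, and so we obtain $k$ tips. ∎

Let $f$ be the edge $h_0h_k$. It is not an edge of $G$, and it jumps every pivot in every scenario.

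**Lemma 4** *The polytope $Q_2(K_n)$ has a nontrivial facet-defining inequality $a^Tx\ge b$ for which all the graphs $H_\sigma+f$ are tight and*
$$a_f\ge\frac{k}{7N}\,b .$$

**Proof.** We begin with a valid inequality. Put $y_z=1$ for tips, $y_z=k$ for control vertices, and $y_z=0$ otherwise. Let
$$c_{zz'}=\begin{cases}y_z+y_{z'}&\text{if } zz'\in E(G),\\ y_z+y_{z'}+k&\text{otherwise.}\end{cases}$$
Every two-connected spanning subgraph $H$ of $K_n$ satisfies
$$c(H)-2y(V)=\sum_{z\in V}y_z(\deg_Hz-2)+k\,|E(H)\setminus E(G)|\ \ge\ k.$$
This is immediate if $H$ has an edge outside $G$ or a control vertex of degree more than two. Otherwise it follows from Lemma 3. By Lemma 2, each $H_\sigma+f$ is two-connected, and it attains equality. So these graphs are optimal for $c$, and the optimal value is $2y(V)+k=6N+O(k^4m^2)$.

Next we remove the influence of the upper bounds $x_e\le1$. Let $Z$ be the set of edges that lie in every optimal graph. Every edge of a leg is missing from some $H_\sigma$. So is every link: the link of $vu$ is cut when $\alpha=(v,w)$ with $w\ne u$. Any edge at a filler vertex can be deleted from $H_\sigma+f$, because the filler clique has at least four vertices. Hence $Z$ contains only $f$, edges $h_jh'_j$, and edges of one realization. This gives $|Z|=O(k^3m^2)$.

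Go through the edges $e\in Z$ one at a time. If $e$ still lies in every optimal graph, raise $c_e$ until some graph without $e$ becomes optimal as well. Graphs that were optimal remain optimal.

To bound the increase, fix a graph $H=H_\sigma+f$ and let $D$ be a cycle of length four having $e$ as a diagonal. By (O), $(H-e)\cup D$ is two-connected. The edges of $D$ outside $H$ are not in $Z$, so each still weighs at most $3k$. The increase is therefore at most $12k$.

At the end, every edge is missing from some optimal graph, and $c_f\ge k$. Since $N\ge m^3$ and $m\ge2^k$, the optimal value is
$$\beta=6N+O(k^4m^2)\le7N .$$

By linear programming duality, $(c,\beta)=\sum_i\mu_i(a^i,b^i)$ with all $\mu_i>0$. Here each inequality $(a^i)^Tx\ge b^i$ is facet-defining and holds with equality for every optimal graph. None of them is an upper bound, and none is $x_f\ge0$. Only the nontrivial ones thus contribute to $c_f$ or to $\beta$. One of these has $a^i_f/b^i\ge c_f/\beta\ge k/(7N)$. ∎

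We also need a theorem of Diestel and Rempel [3]. It states that, for some absolute constant $c_0$, every graph of minimum degree at least three and girth at least $6\log q+3\log\log q+c_0$ has a $K_q$ minor.

**Theorem 1** *There is a constant $\varepsilon>0$ such that, for every sufficiently large $n$, the polytope $Q_2(K_n)$ has a nontrivial facet-defining inequality $a^Tx\ge b$ with the following property. Every two-connected spanning subgraph $Y$ of $K_n$ with $a(Y)\le\varepsilon\,b\log n$ has a complete minor on at least $n^{\varepsilon}$ vertices.*

**Proof.** Apart from the fillers, $G$ has $2^{O(k)}$ vertices. So, for every large $n$, we can choose $k=\Theta(\log n)$ and a number of fillers for which $G$ has exactly $n$ vertices. Take the inequality of Lemma 4 and write $\lambda=a_f$.

Let $R$ be an edge set that jumps all pivots of some scenario $\sigma$, where the levels are those of $H_\sigma$. By Lemma 2,
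$$b\le a(H_\sigma)+a(R)=b-\lambda+a(R).$$
Hence
$$a(R)\ge\lambda\quad\text{for every edge set $R$ that jumps all pivots of some scenario.}\tag{3}$$

Let $S$ and $S'$ be distinct nonadjacent spiders, say those of $v$ in copy $t$ and of $u$ in copy $t'$. There is a scenario in which all of $S$ has level $0$ and all of $S'$ has level $k$. If $t'=t$, take $\alpha=(v,w)$ with $w$ on a shortest path from $v$ to $u$, and use (1). If $t'\ne t$, take any $\alpha=(v,w)$, and choose $\theta$ so that $t'$ lies on none of the lines $L_j$.

A path from level $0$ to level $k$ that contains no pivot jumps every pivot. So (3) gives:

**(A)** *A path that joins two distinct nonadjacent spiders, and has no main vertex in its interior, weighs at least $\lambda$. So does an edge from a spider to a filler.*

Now let $Y$ be a two-connected spanning subgraph with $a(Y)\le kb/2800$. Then $a(Y)\le\lambda N/400$. We propose to show that most of $\Gamma$ is a minor of $Y$.

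Call a spider *light* if the edges of $Y$ with an end in it weigh less than $\lambda/2$ in total. At most $4a(Y)/\lambda\le N/100$ spiders are not light. By (A), a light spider has no filler as a neighbour in $Y$. Also by (A), the light spiders with an edge of $Y$ to a given hub or control vertex are pairwise adjacent. There are at most two of them, since $\Gamma$ has no triangle.

Call a light spider *good* if all its neighbours in $Y$ are main vertices. At most $N/100+O(k^3m^2)\le N/80$ spiders are not good. By (A), every edge of $Y$ leaving a good spider ends in an adjacent spider.

Let $S$ be good and let $S'$ be adjacent to it. Consider a scenario whose special leg is the leg of $S$ pointing towards $S'$. By (3), some pivot $p(S,S')$ is jumped by no edge of $Y$ with an end in $S$. Let $A(S,S')$ be the part of that leg from the tip up to, but not including, this pivot.

The vertices of $A(S,S')\cup S'$ have a lower level than $p(S,S')$. The remaining vertices of $S$ have a higher level, and by (1) so do the other two spiders adjacent to $S$. Therefore, in $Y$:

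**(B)** *All neighbours of $A(S,S')$ lie in $A(S,S')\cup S'\cup\{p(S,S')\}$.*

**(C)** *No vertex of $S$ outside $A(S,S')\cup\{p(S,S')\}$ has a neighbour in $A(S,S')\cup S'$.*

Suppose that $S'$ is good too, and put $I(S,S')=A(S,S')\cup A(S',S)$. This set is nonempty. By (B) and (C), applied to both spiders, it has no outside neighbours other than $p(S,S')$ and $p(S',S)$. Since $Y$ is two-connected, these two vertices are joined by a path of $Y$ with interior in $I(S,S')$.

Call a good spider $S$ *very good* if the three adjacent spiders are good. Its *core* is what remains of $S$ after the three sets $A(S,S')$ are removed. By (C), applied to $S$ and to its neighbours, every edge of $Y$ leaving the core runs from some $p(S,S')$ to $I(S,S')\cup\{p(S',S)\}$.

Consider a component of the subgraph of $Y$ induced by the core. If it contained none of the three vertices $p(S,S')$, it would be a component of $Y$. If it contained exactly one, then $p(S',S)$ would separate it, together with $I(S,S')$, from the rest of $Y$. So every component contains at least two of the three vertices. Hence the core is connected in $Y$.

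The cores and the sets $I(S,S')$ are pairwise disjoint. It follows that the subgraph $\Gamma'$ of $\Gamma$ induced by the very good spiders is a minor of $Y$. At most $N/20$ spiders are not very good, so $\Gamma'$ has at least
$$\tfrac32N-\tfrac3{20}N>\tfrac43N$$
edges.

Take a minimal nonempty subgraph of $\Gamma'$ with at least $4/3$ times as many edges as vertices. By minimality, it has no vertex of degree at most one, and no three consecutive vertices of degree two. Suppressing its vertices of degree two gives a cubic graph of girth at least $2k/3$. By the theorem of Diestel and Rempel, this graph has a complete minor on $2^{\Omega(k)}$ vertices, and so does $Y$. Since $k=\Theta(\log n)$, the theorem follows. ∎

## 3 Hamiltonian cycles arising from ear decompositions

The coefficients of a facet need not satisfy the triangle inequality, but they have a weaker property. Let $a^Tx\ge b$ be nontrivial and facet-defining for $Q_2(K_n)$. Then
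$$a_{uv}\le a(D)\quad\text{for every two-connected subgraph $D$ of $K_n$ containing $u$ and $v$.}\tag{4}$$
To see this, take a tight graph $H$ containing $uv$. By (O), $b\le a(H-uv)+a(D)=b-a_{uv}+a(D)$.

We shall combine (4) with short cycles. An *open ear decomposition* $C_0,P_1,\dots,P_r$ of a graph builds it from a cycle $C_0$ by adding paths $P_i$, called *ears*. Each ear meets the earlier part exactly in its two distinct ends. A graph has such a decomposition if and only if it is two-connected.

The next lemma adapts a known construction of light cycle bases, in which the heaviest edge of a short cycle is removed repeatedly (see [8]). We need in addition that each removal preserves two-connectivity.

**Lemma 5** *Let $H$ be a two-connected graph on at most $n$ vertices, with nonnegative edge weights $a$. Then $H$ has an open ear decomposition $C_0,P_1,\dots,P_r$ and cycles $C_1,\dots,C_r$ such that, for every $i\ge1$,*
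$$P_i\subseteq C_i\subseteq C_0\cup P_1\cup\dots\cup P_i\qquad\text{and}\qquad a(C_i)\le(2\log n+2)\,a(P_i).$$

**Proof.** We use induction on the number of edges, and may assume that $H$ is not a cycle. Suppress all vertices of degree two. This gives a loopless multigraph $M$ of minimum degree at least three, whose edges correspond to paths of $H$. Call an edge of $M$ *removable* if deleting the edges and interior vertices of its path leaves a two-connected graph.

It suffices to find in $M$ a cycle of at most $2\log n+2$ removable edges. The heaviest of the corresponding paths can then serve as the last ear, and induction supplies the others.

If $M$ has two parallel edges, they form such a cycle, because their ends are joined by a third internally disjoint path. So assume that $M$ is simple.

If $M$ is three-connected, put $M'=M$ and let $e_0$ be any edge. Otherwise, choose a separating pair $\{u,v\}$ and a component $A$ of $M-\{u,v\}$ with $A$ as small as possible. Put $e_0=uv$ and $M'=M[A\cup\{u,v\}]+e_0$.

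The graph $M'$ is three-connected. Indeed, it has at least four vertices, and a separating set of at most two vertices would cut off a proper subset of $A$, in $M$ as well as in $M'$. So $M'-e$ is two-connected for every edge $e\ne e_0$ of $M'$. Putting back the other side of $\{u,v\}$ shows that $M-e$ is two-connected. Thus all edges of $M'-e_0$ are removable.

In $M'-e_0$, all degrees are at least three, except for at most two vertices of degree two. Suppress these. The resulting multigraph has minimum degree at least three, and so it has a cycle of length at most $2\log n$ [2, Section 1.3]. This yields the required cycle. ∎

We now grow a Hamiltonian cycle by inserting the ears, much as in proofs of Fleischner's theorem [5, 13]. The point is to charge each cycle $C_i$ only a bounded number of times.

**Theorem 2** *For every $n\ge4$ and every nontrivial facet-defining inequality $a^Tx\ge b$ of $Q_2(K_n)$, there is a Hamiltonian cycle of $K_n$ of weight at most $(14\log n+15)\,b$.*

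**Proof.** Let $H$ be a tight graph with as few edges as possible, and apply Lemma 5. Every ear has an interior vertex, since an ear consisting of one edge could be deleted from $H$.

Orient each ear $P_i$, and let $u_i$ be its first vertex. The *stem* $R_i$ is $P_i$ without its last vertex and last edge. The edges of $C_0$ and of the stems are called *kept*. Every vertex outside $C_0$ is a non-initial vertex of exactly one stem.

A *flag* is a pair $(u,e)$, where $e$ is an edge of $H$ at the vertex $u$. For each $i\ge1$, we give a parent to three flags: the flag of the first edge of $P_i$ at $u_i$, and both flags of the last edge of $P_i$. The parent of such a flag $(u,e)$ is $(u,e')$, where $e'$ is the other edge of $C_i$ at $u$. The arc between them is labelled $C_i$.

Each parent either has no parent itself or belongs to an earlier ear. So the arcs form a rooted forest, and all flags of one tree are at the same vertex. The roots are flags of kept edges. The other flags of kept edges are exactly the first flags of the stems.

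In each tree, list the flags of kept edges in depth-first order, starting with the root. Let $(u_i,g_i)$ be the flag listed just before the first flag of $R_i$. The flags $(u_i,g_i)$ are distinct for different $i$.

Let $D_i$ be the union of $C_i$ and the labels on the tree path from the first flag of $R_i$ to $(u_i,g_i)$. Consecutive cycles in this union share an edge. So $D_i$ is two-connected, and it contains $R_i$ and $g_i$.

A depth-first walk traverses each arc twice, so each arc lies on at most two of these tree paths. Each $C_i$ labels three arcs. Therefore
$$\sum_{i\ge1}a(D_i)\le7\sum_{i\ge1}a(C_i)\le(14\log n+14)\,b.\tag{5}$$

Start with the cycle $C_0$. As long as the current cycle contains a kept edge $g=uu'$ that equals some $g_i$, replace $g$ as follows. There are at most two such indices, one for each end of $g$.

- Suppose there is one index $i$, with $u_i=u$. Replace $g$ by $R_i$, followed by a *new* edge from the last vertex of $R_i$ to $u'$. By (4), the new edge weighs at most $a(D_i)$.
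- Suppose there are two indices $i$ and $j$, with $u_i=u$ and $u_j=u'$. Replace $g$ by $R_i$, a *new* edge between the last vertices of the two stems, and $R_j$ in reverse. The graph $D_i\cup D_j$ is two-connected, because both parts contain $g$. By (4), the new edge weighs at most $a(D_i)+a(D_j)$.

Each kept edge enters the cycle at most once, and each stem is inserted at most once. So the current graph is always a cycle.

We show by induction on $i$ that $R_i$ is eventually inserted. The root of the tree containing its first flag lies on an edge of $C_0$ or of a stem $R_j$ with $j<i$. That edge enters the cycle at some time. From then on, the stems in the list of this tree are inserted one after another, and $R_i$ is among them.

The final cycle is therefore Hamiltonian. Its kept edges weigh at most $b$ in total, and its new edges are bounded by (5). ∎

Together, the two theorems settle the question of [1] and give the order of the worst case.

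**Corollary 1** *If a class $\mathcal G$ of graphs contains all cycles and excludes some fixed graph as a minor, then $\gamma_{\mathcal G}(n)=\Theta(\log n)$. In particular, for every sufficiently large $n$, some facet of $Q_2(K_n)$ contains no point of $P(K_n)$.*

**Proof.** Theorem 2 gives the upper bound. For large $n$, no graph of $\mathcal G$ has a complete minor on $n^\varepsilon$ vertices, so Theorem 1 gives $\gamma_{\mathcal G}(n)>\varepsilon\log n$. For the last statement, take the class of planar graphs and $n$ large enough that also $\varepsilon\log n\ge1$. ∎

## References

[1] C. De Simone and M. Jünger, On the two-connected planar spanning subgraph polytope, Report No. 96.229, Universität zu Köln (1996).

[2] R. Diestel, Graph Theory, 5th edition (Springer, Berlin, 2017).

[3] R. Diestel and C. Rempel, Dense minors in graphs of large girth, Combinatorica 25 (2005) 111–116.

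[4] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Univ. Halle, Math.-Nat. Reihe 12 (1963) 251–257.

[5] H. Fleischner, The square of every two-connected graph is Hamiltonian, J. Combin. Theory Ser. B 16 (1974) 29–34.

[6] M.R. Garey, D.S. Johnson and R.E. Tarjan, The planar Hamiltonian circuit problem is NP-complete, SIAM J. Comput. 5 (1976) 704–714.

[7] M.X. Goemans, Worst-case comparison of valid inequalities for the TSP, Math. Programming 69 (1995) 335–349.

[8] T. Kavitha, C. Liebchen, K. Mehlhorn, D. Michail, R. Rizzi, T. Ueckerdt and K.A. Zweig, Cycle bases in graphs: characterization, algorithms, complexity, and applications, Computer Science Review 3 (2009) 199–243.

[9] C.L. Monma, B.S. Munson and W.R. Pulleyblank, Minimum-weight two-connected spanning networks, Math. Programming 46 (1990) 153–171.

[10] P. Mutzel, A polyhedral approach to planar augmentation and related problems, in: Algorithms – ESA '95, Lecture Notes in Computer Science (Springer, 1995) 494–507.

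[11] M. Oswald, G. Reinelt and D.O. Theis, Not every GTSP facet induces an STSP facet, in: Integer Programming and Combinatorial Optimization, Lecture Notes in Computer Science 3509 (Springer, 2005) 468–482.

[12] C.H. Papadimitriou, The adjacency relation on the traveling salesman polytope is NP-complete, Math. Programming 14 (1978) 312–324.

[13] S. Říha, A new proof of the theorem by Fleischner, J. Combin. Theory Ser. B 52 (1991) 117–123.

[14] A. Schrijver, Theory of Linear and Integer Programming (Wiley, Chichester, 1986).

[15] M. Stoer, Design of Survivable Networks, Lecture Notes in Mathematics (Springer, Berlin, 1992).
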